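\documentclass[letterpaper,10pt,twoside,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[sort,compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\BR{\mathbb{R}}
\newcommand\BE{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\wt{\mathsf{w}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bR{\mathbf{R}}
\newcommand\bP{\mathbf{P}}
\newcommand\bK{\mathbf{K}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cT{\mathcal{T}}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\re{Re}

\begin{document}

\title{Near-optimal control of network-coupled subsystems: Riccati singularities and the worst-case number of links}
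\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many direct feedback links a linear time-invariant controller needs in order to come within a factor $1+\eps$ of the optimal quadratic cost, from every initial state, in a network of identical subsystems. We take the worst case over all undirected networks, of any size and rank, whose matrix of absolute coupling weights has norm at most one. The cost weights are positive definite, and the eigensystem is stabilizable for every eigenvalue $\lambda\in[-1,1]$. The answer is set by the complex singularities of the Riccati gain $K(\lambda)$. If the largest lens with vertices $\pm1$ in which $K$ is holomorphic has half-angle $\varphi<\pi/2$, then the number of links per subsystem is of exact order $\eps^{-\gamma}\log^{1-2\gamma(1+\beta)}(1/\eps)$. Here $\gamma=\pi/(2\varphi)$, and $\beta$ is the exponent of the strongest singularity on the boundary of the lens. Otherwise, for non-constant $K$, the order is $1/\eps$ times an explicit power of $\log(1/\eps)$. Every exponent $\gamma\ge1$ occurs. In discrete time the same orders hold for nonlinear controllers with memory. For heterogeneous directed networks with normalized coupling, identity weights and optimal cost matrix of norm at most $\kappa\ge1$, the worst-case exponent lies between $\pi\kappa/2$ and $14\kappa$.
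\end{abstract}

\section{Introduction}

\subsection{Motivation}

A control law for a large network must first be computed and then be wired. For identical subsystems the first task is well understood, because diagonalizing the coupling matrix splits the problem into small ones~\cite{borrelli,massioni}. Gao and Mahajan~\cite{gao} showed that, when the dynamics and the cost are coupled through the same symmetric matrix, one small Riccati equation per distinct eigenvalue gives the optimal law. To apply this law, a subsystem must know one aggregate of the global state for each non-zero eigenvalue. This is economical when the coupling matrix has low rank and the aggregates are broadcast. In general, however, the optimal gain is dense. It is therefore natural to ask how many of its entries are needed if a small loss is accepted.

Most known answers rest on spatial decay. Bamieh, Paganini and Dahleh~\cite{bamieh} obtained exponential decay for spatially invariant systems by continuing the Riccati solution to complex spatial frequencies. Motee and Sun~\cite{motee} treated classes of spatially decaying systems. Shin \emph{et al.}~\cite{shin} proved that truncating the gain at a given hop distance causes an exponentially small loss on graphs of subexponential growth. See also~\cite{zhang}, where the truncation radius grows with the network size, and~\cite{zhou}, where polynomial growth gives size-independent resources. Graph filters also limit the number of hops~\cite{yang}. A small radius means few links only if the balls of the graph are small, which fails in dense networks.

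Another line of work selects the links by optimization. Sparsity-promoting design~\cite{lin} does so numerically, without a bound on the number of links it needs. Spectral sparsification~\cite{bss} gives such bounds for consensus networks~\cite{siami} and for polynomials of a random walk with non-negative coefficients~\cite{cheng}. The number of links per node is then inversely proportional to the square of the approximation error, up to logarithmic factors. Since the loss is quadratic in the gain error, this suggests that about $1/\eps$ links per subsystem should suffice for a loss of $\eps$. We show that this is true for some subsystems and false for others, and we find the correct order in each case.

\subsection{Contributions of this paper}

We consider the model of~\cite{gao} with positive definite cost weights and with stabilizable eigensystems for all $\lambda\in[-1,1]$. Let $s(\eps)$ be the number of direct links per subsystem that a linear time-invariant (LTI) controller needs to be within a factor $1+\eps$ of optimal from every initial state. The worst case is taken over all undirected networks whose absolute coupling matrix has norm at most one. Our results are as follows.
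\begin{itemize}
\item Up to constant factors in the number of links and in $\eps$, the quantity $s(\eps)$ is given by a convex problem in one variable. The problem is to approximate the Riccati gain $K(\lambda)$ on $[-1,1]$ by a power series with the least sum of coefficient norms. Static gains attain the upper bound, and hypercubes attain the lower bound (Theorem~\ref{thm:reduction}).
\item We find the exact order of $s(\eps)$, including logarithmic factors, from the singularities of $K$ in the unit disc (Theorem~\ref{thm:order}). Already for scalar subsystems, the exponent of $1/\eps$ takes every value in $[1,\infty)$.
\item For heterogeneous directed networks with normalized coupling and identity weights, the worst-case exponent is proportional, within absolute constants, to the bound $\kappa\ge1$ on the optimal cost (Theorem~\ref{thm:hetero}).
\item In discrete time, Theorems~\ref{thm:reduction} and~\ref{thm:order} hold for all causal controllers, linear or not (Theorem~\ref{thm:discrete}).
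\end{itemize}

Several ingredients are borrowed. Complex continuation of the Riccati solution comes from~\cite{bamieh}. Our rounding step applies the form of the Kadison--Singer theorem~\cite{mss} proved in~\cite{kls}, with step sizes modeled on the sampling probabilities of~\cite{braverman}. Splitting an operator into a part of small norm and a part with bounded absolute value is a theme of~\cite{pisier}. The lens is an analogue of the sector in Stein's theorem on symmetric Markov semigroups~\cite{steinLP}. Averaging over the hypercube is Delsarte's method~\cite{delsarte}.

\subsection{Notations and definitions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $T=[t_{ij}]$, let $\|T\|_+$ be the operator norm of $[|t_{ij}|]$, and let $\|T\|_S$ be the largest absolute row or column sum. Both norms are submultiplicative, also for Kronecker products, and $\|T\|\le\|T\|_+\le\|T\|_S$. We write $f\asymp g$ if $f/g$ stays between two positive constants in the limit considered. Unless stated otherwise, the constants $c,C>0$ depend only on the subsystem data and may change from line to line.

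\section{System model and problem formulation}

\subsection{System model}

There are $n$ subsystems, with states $x_i(t)\in\BR^{d_x}$ and inputs $u_i(t)\in\BR^{d_u}$. They are coupled through a real symmetric matrix $M=[m_{ij}]$ according to
\[
 \dot x_i=Ax_i+Bu_i+\sum_{j=1}^n m_{ij}(Dx_j+Eu_j).
\]
Stacking the states and the inputs gives $\dot x=\bA x+\bB u$, where
\[
 \bA=I\otimes A+M\otimes D,\qquad \bB=I\otimes B+M\otimes E.
\]

\subsection{System performance and control objective}

The cost from the initial state $x_0$ is
\[
 J(x_0)=\int_0^\infty\bigl(x^\top\bQ x+u^\top\bR u\bigr)\,dt,
\]
where $\bQ=q(M)\otimes Q$ and $\bR=r(M)\otimes R$ for real polynomials $q$ and $r$. Its minimum over all inputs is $x_0^\top\bP x_0$, and the optimal law is $u=-\bK x$.

A \emph{controller} is a law $u=-\hat K(z)x$, where $\hat K(z)$ is a proper real-rational transfer matrix of any order, started at rest. It is \emph{static} if $\hat K$ is constant. Its \emph{links} are the scalar entries of $\hat K(z)$ that are not identically zero. Thus an input can use a state component only through a direct link, and any pair may be linked. For $\eps\in(0,1]$, the controller is \emph{$\eps$-optimal} if
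\[
 J(x_0)\le(1+\eps)\,x_0^\top\bP x_0\quad\text{for all }x_0 .
\]

\begin{problem}
Let $\ell(M,\eps)$ be the least number of links of an $\eps$-optimal controller. Find the order, as $\eps\to0$, of
\[
 s(\eps)=\sup\Bigl\{\frac{\ell(M,\eps)}{n}: M=M^\top\in\BR^{n\times n},\ \|M\|_+\le1\Bigr\},
\]
where the supremum is also over all $n\ge1$.
\end{problem}

\subsection{Assumptions on the model}

Put $A_\lambda=A+\lambda D$ and $B_\lambda=B+\lambda E$.
\begin{itemize}
\item[\textbf{(A1)}] $Q$ and $R$ are symmetric positive definite, and $q$ and $r$ are positive on $[-1,1]$.
\item[\textbf{(A2)}] $(A_\lambda,B_\lambda)$ is stabilizable for every $\lambda\in[-1,1]$.
\end{itemize}

\subsection{Some remarks on the assumptions}

For non-negative weights we have $\|M\|_+=\|M\|$. Hence every weighted adjacency matrix is admissible after division by its spectral radius. A graph Laplacian $\mathcal L$ with degrees at most $d$ is covered by the substitution $M=I-\mathcal L/d$. For signed weights, a bound on $\|M\|$ alone would not be enough. If $\sqrt nM$ is a symmetric Hadamard matrix and the optimal gains for the eigenvalues $1$ and $-1$ differ, then all off-diagonal blocks of $\bK$ have the same norm, of order $n^{-1/2}$. By Lemma~\ref{lem:cost} below, order $n$ links per subsystem are then needed for small $\eps$.

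Given (A1), assumption (A2) is necessary for the cost to be finite on all admissible networks. Assumption (A1) is stronger than its counterpart in~\cite{gao}. In particular, it excludes pure consensus costs.

\subsection{Salient features of the model}

No bound is placed on the degree, the growth or the rank of the network. Consider mean-field coupling, $m_{ij}=1/n$. All off-diagonal blocks of $\bK$ are equal, and all nodes are one hop apart. Truncation by distance or by magnitude therefore keeps all of these blocks or none. A good sparse gain must instead keep a few of them and amplify them.

\section{Spectral decomposition and sparse approximation of the optimal gain}

\subsection{The gain function}

For $\lambda\in[-1,1]$, let $P(\lambda)$ be the positive definite solution of
\[
 A_\lambda^\top P+PA_\lambda-PB_\lambda(r(\lambda)R)^{-1}B_\lambda^\top P+q(\lambda)Q=0,
\]
and let $K(\lambda)=(r(\lambda)R)^{-1}B_\lambda^\top P(\lambda)$. Suppose $M=\sum_\ell\lambda_\ell v_\ell v_\ell^\top$ in an orthonormal basis. The decomposition in~\cite{gao} states that
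\begin{equation}\label{eq:decomp}
 \bP=\sum_\ell v_\ell v_\ell^\top\otimes P(\lambda_\ell),\qquad
 \bK=\sum_\ell v_\ell v_\ell^\top\otimes K(\lambda_\ell).
\end{equation}

The matrix $A_\lambda-B_\lambda K(\lambda)$ is Hurwitz. By the implicit function theorem, $P$ and $K$ are therefore holomorphic near $[-1,1]$. Their graphs are semialgebraic, so their entries are algebraic functions~\cite[Ch.~8]{bcr}. By continuity and~\eqref{eq:decomp}, there is a $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
 \|\bA\|,\ \|\bB\|,\ \|\bR\|,\ \|\bR^{-1}\|,\ \|\bQ^{-1}\|,\ \|\bP\|\le\kappa
\end{equation}
for all admissible networks.

\subsection{From the cost to the gain error}

The next lemma holds for any system with positive definite weights that satisfies~\eqref{eq:kappa}.

\begin{lemma}\label{lem:cost}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item A static gain $\hat K$ with $\|\hat K-\bK\|\le\sqrt{\eps/2}/\kappa$ is $\eps$-optimal.
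\item If a controller is $\eps$-optimal, then some real matrix $\hat K$ that vanishes outside its links satisfies $\|\hat K-\bK\|\le5\kappa^3\sqrt\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\Delta=\hat K-\bK$, $\hat A=\bA-\bB\hat K$ and $\hat Q=\bQ+\hat K^\top\bR\hat K$. The Riccati equation gives $\hat A^\top\bP+\bP\hat A+\hat Q=\Delta^\top\bR\Delta$. Hence
\[
 (1+\eps)(\hat A^\top\bP+\bP\hat A)+\hat Q=(1+\eps)\Delta^\top\bR\Delta-\eps\hat Q\preceq0.
\]
Integrating along the closed-loop trajectory proves the claim.

2) Let $e=u+\bK x$ and $\bA_c=\bA-\bB\bK$. Since the cost is finite, $x,u\in L^2$ and $x(t)\to0$. Completing the square gives $J(x_0)=x_0^\top\bP x_0+\int_0^\infty e^\top\bR e\,dt$, so $\|e\|_{L^2}\le\kappa\sqrt\eps|x_0|$.

Write the Laplace transforms of $x$ and $e$ as $X(z)x_0$ and $Y(z)x_0$. These are rational and satisfy
\[
 (zI-\bA_c)X=I+\bB Y,\qquad Y=(\bK-\hat K(z))X.
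\]
Fix a real $z\in[2\kappa^4,3\kappa^4]$ that is not a pole of $\hat K$. By Cauchy--Schwarz, $\|Y(z)\|\le\kappa\sqrt{\eps/(2z)}\le\sqrt\eps/(2\kappa)$. Thus $\|\bB Y(z)\|\le1/2$, and
\[
 \bK-\hat K(z)=Y(I+\bB Y)^{-1}(zI-\bA_c).
\]
As $\|\bA_c\|\le2\kappa^4$, the matrix $\hat K(z)$ has the required properties.
\end{proof}

\subsection{Sparsification}

We use the following theorem of Kyng, Luh and Song~\cite[Thm.~1.4]{kls}. Let $\xi_k$ be finitely many independent real random variables with finite support, and let $y_k$ be vectors. Put $\sigma^2=\|\sum_k\Var(\xi_k)(y_ky_k^\top)^2\|$. Then some outcome of the $\xi_k$ satisfies $\|\sum_k(\xi_k-\BE\xi_k)y_ky_k^\top\|\le4\sigma$.

\begin{lemma}\label{lem:sparse}
Let $T\in\BR^{p'\times p}$ and $\delta>0$, and put $C_*=4224$. There is a matrix $\hat T$ with $\|\hat T-T\|\le\delta$ that has at most $C_*(p+p')\|T\|_+^2/\delta^2$ non-zero entries, and at most $C_*\|T\|_S^2/\delta^2$ in each row and column.
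\end{lemma}

\begin{proof}
Let $\rho_i$ and $\rho_j'$ be the absolute row and column sums of $T$. For each $t_{ij}\ne0$, put
\[
 h_{ij}=\frac{\delta^2}{64\max(\rho_i,\rho_j')},\qquad y_{ij}=e_i\oplus\sgn(t_{ij})e_j,
\]
where $e_i$ and $e_j$ are standard basis vectors. Let $\xi_{ij}$ round $|t_{ij}|$ to an adjacent multiple of $h_{ij}$, with mean $|t_{ij}|$. Then $\Var(\xi_{ij})\le h_{ij}|t_{ij}|$, so the variances in any row or column sum to at most $\delta^2/64$. Since $(y_{ij}y_{ij}^\top)^2\preceq4(e_ie_i^\top\oplus e_je_j^\top)$, we get $\sigma\le\delta/4$.

Take the outcome given by the theorem, and let $\hat T$ have entries $\sgn(t_{ij})\xi_{ij}$. The matrix $\sum(\xi_{ij}-|t_{ij}|)y_{ij}y_{ij}^\top$ has norm at most $\delta$. Its off-diagonal block is $\hat T-T$. Its diagonal entries are the changes in the absolute row and column sums.

Charge a non-zero entry of $\hat T$ to its row if $\rho_i\ge\rho_j'$, and to its column otherwise. An entry charged to row $i$ has magnitude at least $\delta^2/(64\rho_i)$, and that row has absolute sum at most $\rho_i+\delta$. So at most $\lfloor64t(t+1)\rfloor$ entries are charged to it, where $t=\rho_i/\delta$. This number is zero if $t<1/65$, and it is at most $C_*t^2$ otherwise. The same holds for columns. The first count follows from $\sum_i\rho_i^2\le p\|T\|_+^2$ and $\sum_j\rho_j'^2\le p'\|T\|_+^2$. For the second count, note that every non-zero entry has magnitude at least $\delta^2/(64\|T\|_S)$, and repeat the argument with $t=\|T\|_S/\delta$.
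\end{proof}

\section{The main results: The number of links of near-optimal controllers}

\subsection{Reduction to a problem in one variable}

For $\delta>0$, define the \emph{weight} of $K$ at accuracy $\delta$ by
\[
 \wt(\delta)=\inf\Bigl\{\sum_{k\ge1}\|C_k\|:\ \max_{-1\le\lambda\le1}\Bigl\|K(\lambda)-\sum_{k\ge0}C_k\lambda^k\Bigr\|\le\delta\Bigr\}.
\]
The infimum is over absolutely summable sequences of real $d_u\times d_x$ matrices. It is finite by the Weierstrass theorem. Let $M_N$ be the adjacency matrix of the hypercube $\{0,1\}^N$ divided by $N$.

\begin{theorem}\label{thm:reduction}
Under \textup{(A1)} and \textup{(A2)}, there are constants $c_1,c_2,C>0$ such that, for all $\eps\in(0,1]$,
\[
 \frac{\wt(c_2\sqrt\eps)^2}{C\eps}-1\ \le\ s(\eps)\ \le\ C\Bigl(1+\frac{\wt(c_1\sqrt\eps)^2}{\eps}\Bigr).
\]
The upper bound is attained by static gains. If $\|M\|_S\le1$, it also bounds the number of links in every row and column of such a gain. The lower bound holds for the lower limit of $\ell(M_N,\eps)/2^N$ over odd $N\to\infty$.
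\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\delta=\sqrt\eps/(3\kappa)$. Choose a series that is feasible for $\wt(\delta)$ and has $\sum_{k\ge1}\|C_k\|\le\wt(\delta)+\delta$. Put
\[
 T=\sum_{k\ge1}M^k\otimes C_k .
\]
By~\eqref{eq:decomp}, $\|I\otimes C_0+T-\bK\|\le\delta$. Moreover, $\|T\|_+\le C(\wt(\delta)+\delta)$, and the same bound holds for $\|T\|_S$ if $\|M\|_S\le1$. Let $\hat T$ be given by Lemma~\ref{lem:sparse}. The gain $I\otimes C_0+\hat T$ is within $2\delta$ of $\bK$, so it is $\eps$-optimal by Lemma~\ref{lem:cost}. It has the stated number of links.

\emph{Lower bound.} Let $\delta=5\kappa^3\sqrt\eps$. Suppose that $\ell(M_N,\eps)\le sn$, where $n=2^N$, for infinitely many odd $N$. We show that
\begin{equation}\label{eq:goal}
 \wt(\delta)\le\delta\sqrt{d_u(s+1)},
\end{equation}
which proves the claim. For each such $N$, Lemma~\ref{lem:cost} gives a matrix $\hat K$ with at most $sn$ non-zero entries and $\|\hat K-\bK\|\le\delta$.

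\emph{Step 1: A sparse gain has small total weight.} Let $Y=\hat K-I\otimes K(0)$, with $d_u\times d_x$ blocks $Y_{ij}$. Since $K$ is Lipschitz,
\[
 \|\bK-I\otimes K(0)\|_F^2\le C\Tr M_N^2=Cn/N.
\]
Also, $\|\hat K-\bK\|_F\le\delta\sqrt{nd_u}$. At most $(s+1)n$ blocks of $Y$ are non-zero, so Cauchy--Schwarz gives
\begin{equation}\label{eq:l1}
 \frac1n\sum_{i,j}\|Y_{ij}\|\le\sqrt{s+1}\,\bigl(\delta\sqrt{d_u}+CN^{-1/2}\bigr).
\end{equation}

\emph{Step 2: Averaging over an eigenspace.} Let $S\subseteq\{1,\dots,N\}$ have $m$ elements. The vector $v_S$ with entries $n^{-1/2}(-1)^{\sum_{a\in S}i_a}$, $i\in\{0,1\}^N$, is a unit eigenvector of $M_N$ with eigenvalue $\lambda_m=1-2m/N$. Thus $(v_S^\top\otimes I)\hat K(v_S\otimes I)$ is within $\delta$ of $K(\lambda_m)$. Averaging over all such $S$ gives
\begin{equation}\label{eq:kraw}
 \Bigl\|K(0)+\sum_{k=0}^N\chi_k(m)Y_k-K(\lambda_m)\Bigr\|\le\delta.
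\end{equation}
Here $Y_k$ is $1/n$ times the sum of the blocks $Y_{ij}$ with $i,j$ at Hamming distance $k$. Further, $\chi_k(m)=\BE(-1)^H$, where $H$ is the size of the intersection of a uniformly random $m$-set with a fixed $k$-set.

We use only even $m$, for which $\chi_{N-k}(m)=\chi_k(m)$. The sum in~\eqref{eq:kraw} is then $\sum_{k<N/2}\chi_k(m)Y_k'$, where $Y_k'=Y_k+Y_{N-k}$. The sum $\sum_k\|Y_k'\|$ is at most the right side of~\eqref{eq:l1}.

\emph{Step 3: Passing to the limit.} A hypergeometric variable is distributed as a sum of independent Bernoulli variables~\cite{pitman}. If these have means $p_a$, then
\[
 |\chi_k(m)|=\prod_a|1-2p_a|\le e^{-2\Var H}.
\]
For $k<N/2$ we have $\Var H=k\frac mN(1-\frac mN)\frac{N-k}{N-1}\ge k(1-\lambda_m^2)/8$. Therefore
\begin{equation}\label{eq:tail}
 |\chi_k(m)|\le e^{-k(1-\lambda_m^2)/4}.
\end{equation}

Pass to a subsequence of $N$ along which each $Y_k'$ converges to a limit $C_k$. By Fatou's lemma, $\sum_k\|C_k\|\le\delta\sqrt{d_u(s+1)}$. Fix $\lambda\in(-1,1)$, and choose even $m=m(N)$ with $\lambda_m\to\lambda$. For each fixed $k$, the variable $H$ converges in law to a binomial variable, so $\chi_k(m)\to\lambda^k$. By~\eqref{eq:l1} and~\eqref{eq:tail}, the tails of the sum are uniformly small. Hence~\eqref{eq:kraw} yields
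\[
 \Bigl\|K(0)+\sum_{k\ge0}C_k\lambda^k-K(\lambda)\Bigr\|\le\delta.
\]
By continuity this also holds at $\lambda=\pm1$, which proves~\eqref{eq:goal}.
\end{proof}

\subsection{The exact order}

For $0<\phi\le\pi/2$, define
\[
 \zeta(\lambda)=\log\frac{1+\lambda}{1-\lambda},\qquad
 \Lambda_\phi=\{\lambda:|\lambda|<1,\ |\im\zeta(\lambda)|<\phi\}.
\]
The \emph{lens} $\Lambda_\phi$ is bounded by two circular arcs that meet the real axis at $\pm1$ at the angle $\phi$. The lens $\Lambda_{\pi/2}$ is the unit disc. Let $\varphi\in(0,\pi/2]$ be the largest angle such that $K$ continues holomorphically to $\Lambda_\varphi$.

Call a boundary point of $\Lambda_\varphi$ \emph{singular} if this continuation does not extend holomorphically across it. As $K$ is algebraic, there are finitely many singular points. They occur in conjugate pairs and differ from $\pm1$. If $\varphi<\pi/2$, then there is at least one, since otherwise $K$ would continue to a larger lens.

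At a singular point $z$, each entry of $K$ has a Puiseux expansion in rational powers of $\lambda-z$. Its \emph{exponent} at $z$ is the least power in this expansion that has a non-zero coefficient and is not a non-negative integer. Let $\beta$ be the least exponent over all entries and all singular points, with $\beta=\infty$ if there are none. For example, $\beta=1/2$ for a square-root branch point and $\beta=-1$ for a simple pole. Note that $\beta\ne0$.

\begin{proposition}\label{prop:weight}
Suppose that $K$ is not constant, and let $\gamma=\pi/(2\varphi)$. As $\delta\to0$, the following hold.
\begin{enumerate}
\item If $\varphi=\pi/2$ and $\beta>0$, then $\wt(\delta)\asymp1$.
\item If $\varphi=\pi/2$ and $\beta<0$, then $\wt(\delta)\asymp\log^{-\beta}(1/\delta)$.
\item If $\varphi<\pi/2$, then $\wt(\delta)\asymp\delta^{1-\gamma}\log^{1/2-\gamma(1+\beta)}(1/\delta)$.
\end{enumerate}
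\end{proposition}

The proof is in the Appendix. If $K$ is constant, then the optimal controller is fully decentralized. All other cases are covered by the following theorem.

\begin{theorem}\label{thm:order}
Suppose that \textup{(A1)} and \textup{(A2)} hold and that $K$ is not constant. Let $\gamma=\pi/(2\varphi)$. As $\eps\to0$,
\[
 s(\eps)\asymp
 \begin{cases}
 \eps^{-1},&\varphi=\pi/2,\ \beta>0,\\[2pt]
 \eps^{-1}\log^{-2\beta}(1/\eps),&\varphi=\pi/2,\ \beta<0,\\[2pt]
 \eps^{-\gamma}\log^{1-2\gamma(1+\beta)}(1/\eps),&\varphi<\pi/2.
 \end{cases}
\]
In particular, $s(\eps)=O(1/\eps)$ if and only if $K$ continues to a bounded holomorphic function on the unit disc.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:weight}, multiplying $\delta$ by a constant changes $\wt(\delta)$ by a bounded factor, and $\wt(\delta)$ stays away from zero as $\delta\to0$. Theorem~\ref{thm:reduction} then gives $s(\eps)\asymp\wt(\sqrt\eps)^2/\eps$. Finally, the continuation of $K$ to the disc exists and is bounded exactly in the first case.
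\end{proof}

\subsection{Remarks on the implementation}

\begin{remark}
The coefficients $C_k$ are chosen once for all networks, and no eigenvector of $M$ is used. The network enters only through the matrix $T$ and its rounding. The rounding theorem in~\cite{kls} is an existence result, and we make no claim about running time. A polynomial-time version for signs is given in~\cite{ezeunala}.
\end{remark}

\begin{remark}
The proof of the upper bound uses $K$ only at the eigenvalues of $M$. If these lie in a fixed finite set, as for the Kronecker families in~\cite{gao}, then polynomial interpolation gives $O(1/\eps)$ links per subsystem. On the other hand, $M_N$ has only $1+\log_2n$ distinct eigenvalues. So the networks that need the most links are among those that need few Riccati equations.
\end{remark}

\begin{remark}
Suppose that the dynamics are driven by an additive Brownian motion with covariance $\Sigma$. A static gain is $\eps$-optimal if and only if its long-run average cost is within a factor $1+\eps$ of $\Tr(\bP\Sigma)$ for every $\Sigma\succ0$. Hence our upper bounds apply to the stochastic model with independent noises. Our lower bounds do not apply to that single covariance.
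\end{remark}

\section{Generalizations}

\subsection{Heterogeneous subsystems on directed networks}

Now let $\bA\in\BR^{p\times p}$ and $\bB\in\BR^{p\times p'}$ be arbitrary, and let the cost weights be identity matrices. Positive definite weights that are local to the subsystems can be brought to this form by local changes of coordinates. There is no longer a spectral decomposition. However, $\bP$ can still be read off from a function of one self-adjoint operator.

\begin{theorem}\label{thm:hetero}
Let $\kappa\ge1$. Consider stabilizable systems with identity weights, $\|\bA\|_+\le1$, $\|\bB\|_+\le1$ and $\|\bP\|\le\kappa$.
\begin{enumerate}
\item For $\eps\in(0,1]$, every such system has an $\eps$-optimal static gain with at most $C_\kappa(p+p')\eps^{-14\kappa}$ links, where $C_\kappa$ depends only on $\kappa$. If $\|\bA\|_S,\|\bB\|_S\le1$, the gain can be chosen with at most $C_\kappa\eps^{-14\kappa}$ links in each row and column.
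\item For every sufficiently small $\eps$, there is such a system for which each $\eps$-optimal controller has more than $(p+p')\eps^{-\pi\kappa/2}$ links.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $\cT$ be causal convolution with $e^{-t}$ on $L^2[0,\infty)$. Both $\cT$ and $I-\cT$ have norm at most one. Define $\cE x_0=e^{-t}x_0$ and
\[
 \cC(x,u)=(I-\cT)x-\cT(\bA x+\bB u),\qquad \cG=\cC\cC^*.
\]
A pair $(x,u)\in L^2$ is a trajectory from $x_0$ exactly when $\cC(x,u)=\cE x_0$.

We first bound $\cG$ from below. Given $g\in L^2$, let $u=-\bK y$, where
\[
 \dot y=\bA y+\bB u+(\bA+I)g,\qquad y(0)=0.
\]
Then $\cC(g+y,u)=g$. Integrating the derivative of $y^\top\bP y$ gives $\|y\|_{L^2}^2+\|u\|_{L^2}^2\le4\kappa\|y\|_{L^2}\|g\|_{L^2}$. So $\cC$ has a right inverse of norm at most $\nu=4\kappa+1$, and $\cG\succeq\nu^{-2}I$. The optimal trajectory is the solution of $\cC(x,u)=\cE x_0$ of least norm. Hence
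\begin{equation}\label{eq:P}
 \bP=\cE^*\cG^{-1}\cE.
\end{equation}

Regard $\cC$ and $\cG$ as matrices whose entries are operators on $L^2[0,\infty)$. Extend $\|\cdot\|_+$ and $\|\cdot\|_S$ to such matrices by using the operator norms of the entries. The extended norms are still submultiplicative and still dominate the operator norm. We have $\|\cC\|_+^2\le5$, so $\|\cG\|_+\le6$. If $\|\bA\|_S,\|\bB\|_S\le1$, then the row sums of $\cC$ are at most $3$ and its column sums are at most $2$, so $\|\cG\|_S\le6$.

The spectrum of $\cG$ lies in $[b,6]$, where $b=\nu^{-2}$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put
\[
 \eta(t)=\frac{6+b-2t}{6-b},\qquad f_m(t)=\frac1t\Bigl(1-\frac{\mathsf T_m(\eta(t))}{\mathsf T_m(\eta(0))}\Bigr).
\]
Then $f_m$ is a polynomial, say $\sum_ka_kt^k$. Since $\mathsf T_m(\eta(0))\ge\frac12e^{2m/(\sqrt6\nu)}$,
\[
 |f_m(t)-1/t|\le2\nu^2e^{-2m/(\sqrt6\nu)}\quad\text{on }[b,6].
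\]
The zeros of $\mathsf T_m(\eta(t))$ are positive, so its coefficients alternate in sign. Therefore
\[
 \sum_k|a_k|6^k\le\mathsf T_m(\eta(-6))\le\mathsf T_m(4)\le8^m.
\]

Let $T=\bB^\top\cE^*f_m(\cG)\cE$. By~\eqref{eq:P} and $\|\cE\|^2=1/2$,
\[
 \|T-\bK\|\le\nu^2e^{-2m/(\sqrt6\nu)},\qquad\|T\|_+\le8^m.
\]
Under the stronger hypothesis, also $\|T\|_S\le8^m$. Take the least $m$ that makes the first bound at most $\delta=\sqrt\eps/(3\kappa)$. Then $8^m\le8(\nu^2/\delta)^{2.55\nu}$. Apply Lemma~\ref{lem:sparse} and then Lemma~\ref{lem:cost}. The exponent of $1/\eps$ in the number of links is $1+2.55\nu\le14\kappa$.

2) Take scalar subsystems with $A=-\mu$, $B=D=0$, $E=Q=R=1$ and $q=r=1$, where $\mu=1/(2\kappa)$. Then
\[
 P(\lambda)=\frac1{\mu+\sqrt{\mu^2+\lambda^2}}\le\kappa,\qquad K(\lambda)=\lambda P(\lambda).
\]
For every admissible $M$, this system belongs to the class considered. The singular points are $\pm i\mu$, so $\varphi=2\arctan\mu<2\mu$ and $\gamma>\pi\kappa/2$. The claim follows from Theorem~\ref{thm:order}.
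\end{proof}

\subsection{Discrete time and nonlinear controllers}

Return to identical subsystems, now with $x(t+1)=\bA x(t)+\bB u(t)$ and with a sum in place of the integral in the cost. Read (A2) in the discrete-time sense, and let $K(\lambda)$ be the gain given by the discrete-time Riccati equation. It is again holomorphic near $[-1,1]$ and algebraic, and \eqref{eq:decomp} and~\eqref{eq:kappa} still hold.

A \emph{causal controller} consists of a fixed set of links and a rule for each input component. At time $t$, the rule is any Borel function of $t$ and of the history up to $t$ of the state components linked to that input.

\begin{theorem}\label{thm:discrete}
In discrete time, under \textup{(A1)} and \textup{(A2)}, Theorems~\ref{thm:reduction} and~\ref{thm:order} hold with $\ell(M,\eps)$ defined by minimizing over all causal controllers.
\end{theorem}

\begin{proof}
It suffices to prove Lemma~\ref{lem:cost} in this setting, with other constants. Let $\mathbf H=\bR+\bB^\top\bP\bB$. Part 1) follows as before from the identity $\hat A^\top\bP\hat A-\bP+\hat Q=\Delta^\top\mathbf H\Delta$.

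For part 2), a trajectory of finite cost satisfies
\[
 J(x_0)=x_0^\top\bP x_0+\sum_{t\ge0}e(t)^\top\mathbf He(t),\qquad e=u+\bK x.
\]
Write $u(0)=-F(x_0)$. The first term of the sum shows that $|F(x_0)-\bK x_0|\le\kappa\sqrt\eps|x_0|$ for all $x_0$.

Let $x_0$ be a centered Gaussian vector with covariance $\Sigma$, where $\Tr\Sigma=1$. The best mean-square predictor of a component of $\bK x_0$ from the linked components of $x_0$ is linear. Hence
\[
 \max_\Sigma\ \inf_{\hat K}\ \Tr\bigl[(\hat K-\bK)\Sigma(\hat K-\bK)^\top\bigr]\le\kappa^2\eps,
\]
where $\hat K$ ranges over the matrices that vanish outside the links. The trace is convex in $\hat K$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. By the minimax theorem we may exchange the two operations. This gives $\min_{\hat K}\|\hat K-\bK\|^2\le\kappa^2\eps$.
\end{proof}

\section{Illustrative Examples}

All examples are in continuous time.

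\subsection{Scalar subsystems}

\noindent\textbf{Example 1}: Let $A=a$, $B=D=R=1$, $E=0$, $Q=\tau>0$ and $q=r=1$. Then
\[
 K(\lambda)=a+\lambda+\sqrt{(a+\lambda)^2+\tau},
\]
which has square-root branch points at $-a\pm i\sqrt\tau$. If $a^2+\tau\ge1$, then $s(\eps)\asymp1/\eps$. If $a^2+\tau<1$, then
\begin{equation}\label{eq:example}
 \varphi=\arctan\frac{2\sqrt\tau}{1-a^2-\tau},\quad s(\eps)\asymp\eps^{-\gamma}\log^{1-3\gamma}\frac1\eps.
\end{equation}
For $a=0$ and $\tau\le1$ we get $\gamma=\pi/(4\arctan\sqrt\tau)$, which takes every value in $[1,\infty)$. For instance, $\tau=1/3$ gives the order $\eps^{-3/2}\log^{-7/2}(1/\eps)$, and $\tau=(\sqrt2-1)^2$ gives $\eps^{-2}\log^{-5}(1/\eps)$.

\subsection{Coupled oscillators}

\noindent\textbf{Example 2}: Let $\ddot\theta_i=-a\theta_i+\sum_jm_{ij}\theta_j+u_i$, with state $(\theta_i,\dot\theta_i)$ and with $Q=\tau I$, $R=1$ and $q=r=1$. Then $K=[\,k,\ \sqrt{\tau+2k}\,]$, where
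\[
 k(\lambda)=\lambda-a+\sqrt{(\lambda-a)^2+\tau}.
\]
Cut the plane vertically from $a\pm i\sqrt\tau$ away from the real axis. Off these cuts $\re k>0$, so the second entry of $K$ has no further singularities. The orders are therefore those of Example~1. A weak restoring force together with a small state weight makes the controller expensive to wire.

\subsection{Coupling in the cost only}

\noindent\textbf{Example 3}: Let $\dot x_i=u_i$ with scalar states, $Q=R=1$, $q=1$ and $r(\lambda)=1+\lambda^2$. Then $K(\lambda)=(1+\lambda^2)^{-1/2}$, so $\varphi=\pi/2$ and $\beta=-1/2$. Hence $s(\eps)\asymp\eps^{-1}\log(1/\eps)$. Thus all three cases of Theorem~\ref{thm:order} occur.

\section{Conclusion}

The Riccati equations of the eigensystems give the optimal controller when they are evaluated at the eigenvalues of a network. Under (A1) and (A2), their continuation to complex eigenvalues gives the worst-case number of direct links of a near-optimal controller. This number is bounded independently of the size, degree and rank of the network. Its exponent is $\pi/(2\varphi)$, where $\varphi$ is the half-angle of the largest lens in the unit disc that is free of singularities.

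Three questions remain open: 1) the exact order when the cost is averaged over independent noises, 2) the savings obtained when subsystems relay messages for a fixed number of rounds, and 3) the best constant in the exponent of Theorem~\ref{thm:hetero}.

\appendix[Proof of Proposition~\ref{prop:weight}]

Any series that is feasible for $\wt(\delta)$ has $\|C_0\|\le\|K(0)\|+\delta$. So in parts 2) and 3), where the claimed order tends to infinity, we may include the constant term in the weight.

\subsection{A preliminary estimate}

\begin{lemma}\label{lem:fourier}
Let $\varphi<\pi/2$. Let $h$ be a scalar algebraic function that is holomorphic in $\Lambda_\varphi$ and near $\pm1$. Let $z_j$ be its singular points on the upper boundary arc, with exponents $\beta_j$. There are $\eta>0$ and $a_j\ne0$ such that, as $T\to\infty$,
\begin{multline*}
 \int_{-1}^1h(\lambda)e^{iT\zeta(\lambda)}d\lambda\\
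 =\sum_j(a_j+o(1))\,T^{-\beta_j-1}e^{iT\zeta(z_j)}+O(e^{-(\varphi+\eta)T}).
\end{multline*}
Here $|e^{iT\zeta(z_j)}|=e^{-\varphi T}$.
\end{lemma}

\begin{proof}
Substitute $\lambda=\tanh(\zeta/2)$. The integral becomes $\int_\BR H(\zeta)e^{iT\zeta}d\zeta$, where $H=(1-\lambda^2)h/2$. An algebraic function has finitely many poles and branch points. So for small $\eta$, the function $H$ continues to the strip $0\le\im\zeta\le\varphi+\eta$, cut vertically upward from the points $\zeta_j=\zeta(z_j)$. It is $O(e^{-|\re\zeta|})$ at both ends of the strip. Its exponent at $\zeta_j$ is $\beta_j$, because exponents are unchanged by a conformal change of variable and by a non-vanishing holomorphic factor.

Move the contour to $\im\zeta=\varphi+\eta$, leaving a loop around each cut. The horizontal parts contribute $O(e^{-(\varphi+\eta)T})$. By Watson's lemma for loop integrals~\cite[Ch.~4, Sec.~5]{olver}, the loop around $\zeta_j$ has an asymptotic expansion obtained termwise from the Puiseux series. A term $(\zeta-\zeta_j)^b$ contributes a non-zero multiple of $T^{-b-1}e^{iT\zeta_j}/\Gamma(-b)$. This vanishes exactly when $b$ is a non-negative integer, so the leading term comes from $b=\beta_j$.
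\end{proof}

\subsection{Proof of part 3)}

For $T\ge1$, put $\epsilon_T=T^{-\beta-1}e^{-\varphi T}$. If $T\to\infty$ solves $\epsilon_T=c\delta$ for a fixed $c>0$, then $T\asymp\log(1/\delta)$ and $e^{\varphi T}\asymp\delta^{-1}\log^{-\beta-1}(1/\delta)$. Therefore
\begin{equation}\label{eq:target}
 \delta\sqrt T\,e^{\pi T/2}\asymp\delta^{1-\gamma}\log^{1/2-\gamma(1+\beta)}(1/\delta).
\end{equation}
We bound $\wt(\delta)$ from above and below by constant multiples of the left side.

\emph{Upper bound.} Let $K_*$ be the cubic matrix polynomial that matches $K$ and $K'$ at $\pm1$. Put
\[
 F(\zeta)=\frac{K(\lambda)-K_*(\lambda)}{1-\lambda^2},\qquad\lambda=\tanh(\zeta/2),
\]
and let $\hat F(\xi)=\int_\BR F(t)e^{i\xi t}dt$. Apply Lemma~\ref{lem:fourier} to the entries of $2(K-K_*)/(1-\lambda^2)^2$, and use conjugation for $\xi<0$. This gives
\[
 \|\hat F(\xi)\|\le C(1+|\xi|)^{-\beta-1}e^{-\varphi|\xi|}.
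\]
Define $G(\zeta)=\frac1{2\pi}\int_{-T}^T\hat F(\xi)e^{-i\xi\zeta}d\xi$. On the real line, $G$ is real and $\|F-G\|\le C\epsilon_T$. On the strip $|\im\zeta|\le\pi/2$, we have $\|G\|\le CV$ and $\|G'\|\le CTV$, where $V=\epsilon_Te^{\pi T/2}$. Note that $V\to\infty$.

Let $g(\lambda)=K_*(\lambda)+(1-\lambda^2)G(\zeta(\lambda))$. Then $\|K-g\|\le C\epsilon_T$ on $(-1,1)$. Since $\zeta'(\lambda)=2/(1-\lambda^2)$, we have $\|g\|\le CV$ and $\|g'\|\le CTV$ in the unit disc. By Parseval's identity, the Taylor coefficients $C_k$ of $g$ satisfy
\[
 \sum_k\|C_k\|^2\le CV^2,\qquad\sum_kk^2\|C_k\|^2\le CT^2V^2.
\]
Cauchy--Schwarz, applied separately to $k\le T$ and $k>T$, gives $\sum_k\|C_k\|\le C\sqrt TV$. The error bound extends to $\pm1$ by continuity. Choosing $T$ so that this error bound equals $\delta$, we obtain $\wt(\delta)\le C\delta\sqrt Te^{\pi T/2}$.

\emph{Lower bound.} Choose an entry $f$ of $K$ and a singular point $z_0$ in the upper half-plane at which $f$ has exponent $\beta$. Let $\psi$ be the monic polynomial with simple zeros at $i$ and at the other singular points in the upper half-plane. Since $|z_0|<1$, we have $\psi(z_0)\ne0$. Define
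\[
 L(g)=\int_{-1}^1g(\lambda)\psi(\lambda)e^{iT\zeta(\lambda)}d\lambda .
\]
Clearly $|L(g)|\le C\max_{[-1,1]}|g|$. The function $\psi f$ has exponent $\beta$ at $z_0$. At the other points it is regular or has a larger exponent. By Lemma~\ref{lem:fourier}, $|L(f)|\ge c\,\epsilon_T$ for all large $T$.

We claim that, uniformly in $k\ge0$,
\begin{equation}\label{eq:moments}
 |L(\lambda^k)|\le CT^{-1/2}e^{-\pi T/2}.
\end{equation}
The integrand is bounded and holomorphic in the upper half-disc, so we may move the contour to $\lambda=e^{i\theta}$, $0<\theta<\pi$. There $\zeta=\log\cot(\theta/2)+i\pi/2$, and hence
\[
 |L(\lambda^k)|=e^{-\pi T/2}\Bigl|\int_0^\pi\psi(e^{i\theta})e^{i\Phi(\theta)}d\theta\Bigr|,
\]
where $\Phi(\theta)=(k+1)\theta+T\log\cot(\theta/2)$. We have
\[
 |\Phi''(\theta)|=T|\cos\theta|/\sin^2\theta\ge T|\cos\theta|.
\]
Van der Corput's lemma~\cite[Ch.~VIII, Sec.~1]{steinHA} states that, on an interval where $|\Phi''|\ge\mu$, such an integral is at most $C\mu^{-1/2}$ times the sum of the supremum and the total variation of the amplitude. For $j\ge0$, consider the two intervals where $2^{-j-1}\le|\cos\theta|\le2^{-j}$. On them the amplitude and its variation are $O(2^{-j})$, because $\psi(i)=0$. They contribute $O(2^{-j/2}T^{-1/2})$. Summing over $j$ proves~\eqref{eq:moments}.

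Now take any series that is feasible for $\wt(\delta)$, and apply $L$ to its entry corresponding to $f$. This gives
\[
 c\,\epsilon_T\le C\delta+CT^{-1/2}e^{-\pi T/2}\sum_{k\ge0}\|C_k\|.
\]
Choose $T$ with $c\,\epsilon_T=2C\delta$. Then $\sum_k\|C_k\|\ge\delta\sqrt Te^{\pi T/2}$. Together with~\eqref{eq:target}, this proves part 3).

\subsection{Proof of parts 1) and 2)}

Here $K$ is algebraic and holomorphic in the unit disc. By singularity analysis~\cite[Thms.~VI.5 and VII.8]{fs}, its Taylor coefficients satisfy $\|K_k\|=O(k^{-\beta-1})$. They decay geometrically if $\beta=\infty$.

If $\beta>0$, the Taylor series converges absolutely on $[-1,1]$, so $\wt(\delta)\le C$. Also, $\wt(\delta)\ge\max_{[-1,1]}\|K(\lambda)-K(0)\|-2\delta$. Since $K$ is not constant, this proves part 1).

Now let $\beta<0$. For the upper bound we use Euler summation. Let $g_m(\lambda)=\BE\sum_{k\le Z}K_k\lambda^k$, where $Z$ is binomial with parameters $m$ and $1/2$. The weight of $g_m$ is at most $\sum_{k\le m}\|K_k\|\le Cm^{-\beta}$. The two closed discs $|z\pm1/3|\le2/3$ cover $[-1,1]$, lie in the closed unit disc, and meet the unit circle only at $\pm1$. So they can be enclosed by a contour on and inside which $K$ is holomorphic. Cauchy's formula gives
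\[
 K(\lambda)-g_m(\lambda)=\frac1{2\pi i}\oint\frac{K(z)}{z-\lambda}\,\frac\lambda z\Bigl(\frac{z+\lambda}{2z}\Bigr)^mdz.
\]
Outside the two discs we have $|z\pm1|<2|z|$. By convexity and compactness, $|z+\lambda|\le2\rho|z|$ on the contour, for all $\lambda\in[-1,1]$ and some $\rho<1$. The error is thus at most $C\rho^m$, and taking $m\asymp\log(1/\delta)$ gives $\wt(\delta)\le C\log^{-\beta}(1/\delta)$.

For the lower bound, choose $f$ and $z_0$ as above, now with $|z_0|=1$. Let $g$ be the corresponding entry of a feasible series, and let $w=\sum_{k\ge0}\|C_k\|$. For large $m$, consider the upper half-disc of radius $\varrho=1-1/m$ and the point $z=(1-2/m)z_0$ in it. We have $|f-g|\le\delta$ on the diameter. By the Puiseux expansions, there are constants $C'\ge1$ and $c'>0$ such that $|f-g|\le w+C'm^{-\beta}$ on the arc and $|f(z)|\ge c'm^{-\beta}$. The harmonic measure of the diameter at $z$ is
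\[
 \frac2\pi\arctan\frac{\varrho^2-|z|^2}{2\varrho\im z}\ge\frac cm .
\]
By the maximum principle for $\log|f-g|$,
\[
 c'm^{-\beta}-w\le|f(z)-g(z)|\le\delta^{c/m}\bigl(w+C'm^{-\beta}\bigr).
\]
Take $m=b\log(1/\delta)$, where the constant $b>0$ is so small that $C'e^{-c/b}\le c'/2$. Then $w\ge c'm^{-\beta}/4$, which proves part 2). \hfill$\square$

\end{document}
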